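# Heavy-Tailed Linear Bandits: One-Pass Learning at the Cost of One Regression

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider linear bandits whose noise has only a $(1+\epsilon)$-th moment, bounded by $\nu_t^{1+\epsilon}$ in round $t$. Wang et al. (2025) showed that one pass over the data suffices. Their algorithm, like its sub-Gaussian predecessors, still spends at least $d^2$ operations per round in dimension $d$. We remove this cost. For arbitrary finite arm sets chosen in advance, we give a one-pass algorithm with regret $\tilde O\big(\sqrt d\,(\sum_t\nu_t^{1+\epsilon})^{1/(1+\epsilon)}+d\big)$ and *total* running time $\tilde O(\mathrm{nnz}+d^\omega)$. Here $\mathrm{nnz}$ is the input size and $\omega<2.372$ is the matrix multiplication exponent. The whole interaction thus costs as much as the best known method for one offline regression. The regret is minimax optimal up to logarithms when $\epsilon=1$, and to our knowledge the result is new even for Gaussian noise. For adaptively chosen arm sets, a lazy Huber update retains the regret guarantee of Wang et al. in total time $\tilde O(\mathrm{nnz}+d^3)$.

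## 1. Introduction

In a stochastic linear bandit, a learner repeatedly picks a feature vector $X_t\in\mathbb R^d$ and earns
$$r_t=X_t^\top\theta_*+\eta_t ,\tag{1}$$
where $\theta_*$ is unknown. In the heavy-tailed version, the noise is centered and satisfies only
$$\mathbb E|\eta_t|^{p}\le\nu_t^{p},\qquad p=1+\epsilon\in(1,2].\tag{2}$$

Early algorithms used truncation or repeated pulls of one arm (Medina & Yang, 2016; Shao et al., 2018; Xue et al., 2020). Huber regression then gave bounds that adapt to the sequence $\nu=(\nu_t)$, at the price of revisiting all past data (Li & Sun, 2024; Huang et al., 2023). Wang et al. (2025) obtained the same bounds from one mirror descent step per round.

That work removed the dependence of the per-round cost on $t$ and left its dependence on $d$. Algorithms with the best regret maintain a $d\times d$ design matrix and apply its inverse in every round. Cheaper algorithms need a low-rank or well-conditioned design. Offline regression needs no such compromise, since it can be solved in time $\tilde O(\mathrm{nnz}+d^\omega)$ (Clarkson & Woodruff, 2013; Nelson & Nguyen, 2013). We therefore ask: *can an entire bandit interaction, with heavy tails and no loss in regret, be as cheap as one offline regression?*

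**Table 1.** Regret and total time for $T$ rounds with at most $K$ arms each, up to logarithms. Earlier times refer to standard implementations.

| Algorithm | Regret | Total time | Setting |
|---|---|---|---|
| OFUL (Abbasi-Yadkori et al., 2011) | $d\sqrt T$ | $TKd^2$ | adaptive, light tails |
| SupLinUCB (Chu et al., 2011) | $\sqrt{dT}$ | $TKd^2$ | oblivious, light tails |
| SupBMM, SupBTC (Xue et al., 2020) | $\sqrt d\,T^{1/p}$ | at least $TKd^2$ | oblivious, repeated pulls or raw moments |
| Hvt-UCB (Wang et al., 2025) | $dT^{1/p-1/2}(\lVert\nu\rVert_2+1)$ | $T(Kd^2+d^3)$ | adaptive |
| **Theorem 1** | $\sqrt d\,\lVert\nu\rVert_p+d$ | $\mathrm{nnz}+d^\omega$ | oblivious |
| **Theorem 2** | $d\,\lVert\nu\rVert_p+d$ | $\mathrm{nnz}+d^3$ | adaptive |

**Our Results.** Theorem 1 answers the question positively for oblivious arm sets, with no assumption on their rank, conditioning or distribution. For dense arms and $KT\ge d^{\omega-1}$, a round costs $\tilde O(Kd)$ amortized operations, which is the time needed to read it. Theorem 2 treats adaptive arm sets. Since $\|\nu\|_p\le T^{1/p-1/2}\|\nu\|_2$, both regret bounds are at least as good as that of Hvt-UCB, up to logarithms.

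**Key Challenges and Techniques.**

*(i) Avoiding matrix-vector products.* Batching reduces the number of updates to $\tilde O(d)$. But each update depends on the previous one, so even one product with a $d\times d$ matrix per update costs $d^3$ in total. We represent the inverse design matrix by Gaussian samples. Inserting $h$ rows consumes $h$ samples and leaves the rest *exactly* distributed for the new matrix. A binary schedule then turns the work into fast matrix multiplications.

*(ii) Controlling accumulated error.* The $\sqrt d$ rate needs accuracy in each fixed direction, while all our linear algebra is noisy. We compute each estimate from a dyadic ancestor, so that errors add up over only logarithmically many steps.

## 2. Related Work

**Heavy-Tailed Bandits.** The subject goes back to Bubeck et al. (2013). For a fixed set of $K$ arms, Tajdini et al. (2025) prove regret $\tilde O(\sqrt d\,T^{1/p})$ and a lower bound with $d^{\epsilon/(1+\epsilon)}$ in place of $\sqrt d$. Tani & Futami (2026) add adversarial corruption. Zhao et al. (2026) sharpen variance dependence for fixed arms, and Jin (2026) studies minimax regret for adaptive arm sets under light tails. Our layered elimination follows Auer (2002) and Chu et al. (2011). Xue et al. (2020) combined it with medians.

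**Fast Bandit Learning and Regression.** Rare updates appear in Abbasi-Yadkori et al. (2011). Calandriello et al. (2020) end a batch when its accumulated variance crosses a threshold, as we do. Low-rank sketches give regret that depends on the discarded spectrum (Kuzborskij et al., 2019), and first-order methods use eigenvalue assumptions (Ding et al., 2021).

Online row sampling (Cohen et al., 2016) underlies the dynamic regression algorithms of Jiang et al. (2023), whose additive cost is at least $d^3$. Robustness of row sampling to adaptive inputs is studied by Braverman et al. (2021) and Goranci et al. (2026). Lemma 5 is a statement of that kind for Gaussian sketches. We also borrow the ensemble Kalman gain (Evensen, 1994), binary rebuilding (Bentley & Saxe, 1980), and adaptive norm estimation (Cherapanamjeri & Nelson, 2020).

## 3. Heavy-Tailed Linear Bandits in Input-Sparsity Time

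### 3.1 Problem Setup

Let $T\ge2$. In round $t\le T$ the learner receives a list $\mathcal X_t$ of at most $K$ arms, plays $X_t\in\mathcal X_t$, and then observes $r_t$ and $\nu_t$. Its regret is
$$\mathrm{Reg}_T=\sum_{t=1}^T\max_{x\in\mathcal X_t}(x-X_t)^\top\theta_* .$$

**Assumption 1 (Boundedness).** Every arm satisfies $\|x\|_2\le1$ and $|x^\top\theta_*|\le1$. Moreover $\|\theta_*\|_2\le S$ for a known $S\ge1$.

We distinguish two environments.

- An *oblivious* environment fixes the sets $\mathcal X_t$ and bounds $\nu_t(x)$ in advance. The noises $\eta_t(x)$ are centered, independent across rounds, and satisfy $\mathbb E|\eta_t(x)|^p\le\nu_t(x)^p$. We write $\eta_t=\eta_t(X_t)$ and $\nu_t=\nu_t(X_t)$.
- An *adaptive* environment may choose $\mathcal X_t$, $\nu_t$ and the noise law from the interaction so far. The noise is centered and satisfies (2) conditionally on the past, $X_t$ and $\nu_t$.

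The input size is $\mathrm{nnz}=\sum_t\sum_{x\in\mathcal X_t}(1+\|x\|_0)$. Real arithmetic, powers and random draws have unit cost. Let $\omega>2$ be any constant for which $N\times N$ matrices can be multiplied in time $O(N^\omega)$. For a failure probability $\delta$ and a sufficiently large absolute constant $c_0$, set
$$\iota=\lceil c_0\log(2dKST/\delta)\rceil,\qquad\gamma=\iota^{-5},\qquad m=\iota^3 .$$
Let $n$ be the power of two in $[d\iota^7,2d\iota^7)$. The notation $\tilde O$ hides powers of $\iota$.

### 3.2 Reviewing Previous Efforts

Hvt-UCB scales round $t$ by a factor $\sigma_t$ that grows with both $\nu_t$ and the current uncertainty about $X_t$. It adds a multiple of $X_tX_t^\top/\sigma_t^2$ to its design matrix $V$. It then takes a projected Huber gradient step preconditioned by $V^{-1}$.

**Efficiency Concern.** Updating $V$, applying $V^{-1}$ and evaluating a width $\|x\|_{V^{-1}}$ each cost $d^2$. Under the online matrix-vector conjecture, maintaining a high-accuracy least-squares solution requires $d^{2-o(1)}$ amortized time per inserted row (Jiang et al., 2023). Approximating the residual within a constant factor is cheaper, but the prediction error then need not vanish. We need an intermediate accuracy, with computational error comparable to statistical error.

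### 3.3 The Ensemble Filter

Our estimator, which we call a *filter*, groups its observations into batches. Let $\lambda=S^{-2}$, let $\phi_t=X_t/\sigma_t$ be the scaled rows, and let $\xi_t$ be independent standard Gaussians. Define
$$H_k=\sum_{t\in\text{batch }k}\phi_t\phi_t^\top,\quad a_k=\sum_{t\in\text{batch }k}\xi_t\phi_t,\quad V_k=\lambda I+\sum_{i\le k}H_i,\quad A_k=\lambda I+\sum_{i\le k}a_ia_i^\top .$$
The filter never forms $H_k$, $V_k$ or $A_k$. It keeps samples from $\mathcal N(0,A_k^{-1})$ and updates them by the following operation.

**Lemma 1 (Exact conditioning).** Fix $A\succ0$, $B\in\mathbb R^{h\times d}$ and $M\ge h+2$. Put $A'=A+B^\top B$ and $C=A'^{-1}B^\top$. Let $Z$ have $M$ independent $\mathcal N(0,A^{-1})$ columns, and let $Y=BZ+E$ for an independent standard Gaussian matrix $E$. Let the columns of $Q=Q(Y)$ be an orthonormal basis of $\ker Y$. Define
$$\mathrm{Cond}(Z,B)=(\hat C,Z')=\big(ZY^\top(YY^\top)^{-1},\ ZQ\big).$$
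Then $Z'$ has $M-h$ independent $\mathcal N(0,A'^{-1})$ columns and is independent of $\hat C$. For every $v\in\mathbb R^h$,
$$\mathbb E\big[(\hat C-C)vv^\top(\hat C-C)^\top\big]=\frac{v^\top(I+BA^{-1}B^\top)^{-1}v}{M-h-1}\,A'^{-1}.\tag{3}$$

For $k\ge1$, let $h=2^j$ be the largest power of two dividing $k$. Call $k'=k-h$ the *parent* of $k$. The parent reserves for $k$ a block $Z_k$ of $m_j=2m(j+1)2^j$ samples.

> **Algorithm 1: Ensemble filter**
>
> **Initialize.** Set $\hat\theta_0=0$. Draw $W_0\in\mathbb R^{d\times m}$ and the blocks $Z_1,Z_2,Z_4,\dots,Z_{n/2}$ with independent $\mathcal N(0,\lambda^{-1}I)$ columns.
>
> **Query $x$, during batch $k$.** Return the prediction $x^\top\hat\theta_{k-1}$ and the width $w(x)=\sqrt{2/m}\,\|W_{k-1}^\top x\|_2$.
>
> **Feed $(X_t,r_t,\nu_t)$, during batch $k$.**
> 1. Set $\sigma_t^2=\max\{\nu_t^p,\ 1/T,\ w(X_t)^2/\gamma\}$. The *load* of the round is $\ell_t=w(X_t)^2/\sigma_t^2$.
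> 2. Add $X_t(r_t-X_t^\top\hat\theta_{k-1})/\sigma_t^2$ to $g_k$. Add independent standard Gaussian multiples of $\phi_t$ to $a_k$ and to each $b_{k,j}$, $0\le j<\log_2n$. All these vectors start at zero.
> 3. If the loads in this batch sum to at least $\gamma$, close it.
>
> **Close batch $k$.** If $k=n$, freeze and ignore further feeds. Otherwise write $k=k'+h$ with $h=2^j$ as above.
> 1. Let $B$ have rows $a_{k'+1}^\top,\dots,a_k^\top$, and compute $(\hat C_k,Z')=\mathrm{Cond}(Z_k,B)$.
> 2. From disjoint columns of $Z'$, form $W_k$ ($m$ columns), $U_k$ ($h$ columns), and the blocks $Z_{k+2^i}$ for $0\le i<j$.
> 3. Set
> $$G_k=\sum_{i=k'+1}^k\Big(g_i-b_{i,j}b_{i,j}^\top(\hat\theta_{k-1}-\hat\theta_{i-1})\Big),$$
> $$\hat\theta_k=\hat\theta_{k'}+\hat C_kB(\hat\theta_{k-1}-\hat\theta_{k'})+\tfrac1hU_kU_k^\top G_k .\tag{4}$$

The matrix $Z'$ has enough columns because $m_j-\sum_{i<j}m_i=2m(2h-1)\ge m+2h$. Each load is at most $\gamma$. Hence each closed batch has load in $[\gamma,2\gamma]$, and
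$$\textstyle\sum_t\ell_t\le2\gamma n.\tag{5}$$

**Computational Efficiency.** Expensive closures are rare, and they consist of products of large matrices.

**Lemma 2 (Running time).** Excluding closures, a query or feed with arm $x$ takes time $\tilde O(1+\|x\|_0)$. Initialization and all closures together take time $\tilde O(d^\omega)$. The filter stores $\tilde O(d^2)$ numbers.

**Statistical Efficiency.** The *design* of a filter consists of the rounds and arms fed to it, together with all $a_k$ and $W_k$. A filter is *blindly fed* if these rounds and arms are chosen without using its predictions or the rewards it receives. The choice may use its widths and moment bounds. Appendix B.1 gives the formal definition.

**Lemma 3 (Estimation error).** Consider a blindly fed filter in an oblivious environment. With probability at least $1-e^{-\iota/2}$, its design has the following properties. The filter never freezes. For every index $k$ reached and every arm $x\in\bigcup_t\mathcal X_t$, the width $w_k$ computed from $W_k$ satisfies
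$$\|x\|_{A_k^{-1}}\le w_k(x)\le2\|x\|_{A_k^{-1}},$$
and
$$\mathbb E\big[\,|x^\top(\hat\theta_k-\theta_*)|\ \big|\ \text{design}\big]\le12\iota\,\Gamma_k^{1/p-1/2}\,\|x\|_{A_k^{-1}} .$$
Here $\Gamma_k=1+\sum\nu_t^p$, with the sum over the first $k$ batches.

**Arm Selection.** A median over $\iota$ filters turns this bound into a confidence interval. Each observation goes to at most one filter, so no arm has to be pulled twice.

> **Algorithm 2: Layered elimination**
>
> Keep $\iota$ filters at each level $s=1,\dots,\lceil\log_2T\rceil$. Each has its own radius $\beta=48\iota(1+\sum\nu_t^p)^{1/p-1/2}$, with the sum over the rounds fed to it so far.
>
> In round $t$, set $\mathcal A=\mathcal X_t$ and visit the levels in order.
> 1. If some $x\in\mathcal A$ and some level-$s$ filter have $\beta w(x)>2^{-s}$, take the first such pair. Play $x$, feed that filter, and end the round.
> 2. Otherwise let $\hat\mu(x)$ be the median of the level-$s$ predictions. Keep the arms with $\hat\mu(x)\ge\max_{\mathcal A}\hat\mu-2^{1-s}$.
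>
> If every level is passed, play any remaining arm and feed no filter.

**Theorem 1.** Under Assumption 1, in any oblivious environment, Algorithm 2 runs in total time $\tilde O(\mathrm{nnz}+d^\omega)$ and stores $\tilde O(d^2)$ numbers between rounds. With probability at least $1-\delta$,
$$\mathrm{Reg}_T\le\tilde O\bigg(\sqrt d\,\Big(\sum_{t=1}^T\nu_t^{1+\epsilon}\Big)^{\frac1{1+\epsilon}}+d\bigg).$$

The proof is in Appendix C.1. Taking $\epsilon=1$ and $\nu_t=1$, and using $\mathrm{Reg}_T\le2T$ when $T<d$, gives the following.

**Corollary 1.** For noise of variance at most one, regret $\tilde O(\sqrt{dT})$ is attainable in total time $\tilde O(\mathrm{nnz}+d^\omega)$.

This matches, up to logarithms, the $\Omega(\sqrt{dT})$ lower bound that Chu et al. (2011) prove for $T\ge d^2$.

### 3.4 Adaptive Arm Sets

An adaptive environment can learn $W_k$ from the learner's actions. For this case we keep the batches and the sketch $A_k$, but use a Huber step and a larger sample for the widths. In this subsection, define $\iota$ with $K=1$. Put $\lambda=1/(4S^2)$, $q=p/(p-1)$ and $\Lambda=(n/\gamma)^{1/p}$.

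> **Algorithm 3: Lazy Huber UCB**
>
> Set $\hat\theta_0=0$. Draw a standard Gaussian matrix $\Xi$ with $d$ rows and $\lceil c_0(d+\iota)\rceil$ columns. During batch $k$, maintain a square matrix $F$ with $FF^\top=A_{k-1}^{-1}$, and the product $F\Xi$.
> 1. For each $x\in\mathcal X_t$, sample $\lceil8(\iota+\log K)\rceil$ columns $z$ of $F\Xi$ independently and uniformly. Let $w(x)$ be $8$ times the median of $|x^\top z|$.
> 2. Play $X_t\in\arg\max_x\{x^\top\hat\theta_{k-1}+w(x)\}$ and put $w_t=w(X_t)$. If $w_t=0$, end the round.
> 3. Set $\ell_t=\min\{\gamma,\ Tw_t^2,\ (w_t/(\Lambda\nu_t))^q\}$ and $\sigma_t^2=w_t^2/\ell_t$. Add $\xi_tX_t/\sigma_t$ to $a_k$, and add to $g_k$ the vector
> $$\frac{X_t}{w_t}\,\mathrm{clip}_{[-2\gamma,2\gamma]}\Big(\frac{\ell_t}{w_t}(r_t-X_t^\top\hat\theta_{k-1})\Big).$$
> 4. When the load of the batch reaches $\gamma$, close it. If $k=n$, freeze. Otherwise update $F$ and $F\Xi$, and set $\hat\theta_k=\hat\theta_{k-1}+A_k^{-1}g_k$.

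**Theorem 2.** Under Assumption 1, in any adaptive environment, Algorithm 3 runs in total time $\tilde O(\mathrm{nnz}\cdot\log(2K)+d^3)$ and stores $\tilde O(d^2)$ numbers between rounds. With probability at least $1-\delta$, its regret is $\tilde O(d\|\nu\|_p+d)$, with no dependence on $K$.

The proof is in Appendix C.2. When $\nu_t=1$, this regret bound is nontrivial only for $T\ge d^2$. In that range the running time is nearly linear for dense arms.

## 4. Analysis Sketch

### 4.1 Case study of noiseless constraints

Suppose we only want a random vector orthogonal to all rows seen so far. From two such vectors $z_1,z_2$ and a new row $a$, we obtain another one, $(a^\top z_2)z_1-(a^\top z_1)z_2$, in time $O(d)$. No old row is touched.

Likewise, $2h$ vectors absorb $h$ rows and leave $h$ vectors, at cost $O(dh^{\omega-1})$. Doing this once per $h$ rows, at every dyadic scale $h\le d$, costs $\tilde O(d^{\omega-1})$ per row. Lemma 1 is the version of this step for noisy constraints.

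### 4.2 Analysis for heavy-tailed noise

**Estimation error decomposition.** Let $e_k=\hat\theta_k-\theta_*$. For batches $k'+1,\dots,k$, put $H=V_k-V_{k'}$ and $\zeta=\sum_t\phi_t\eta_t/\sigma_t$. Substituting (1) into $G_k$ gives
$$G_k=\zeta-He_{k-1}+\chi,\qquad\chi=\sum_{i=k'+1}^k(H_i-b_{i,j}b_{i,j}^\top)(e_{k-1}-e_{i-1}).$$
Since $B^\top B=A_k-A_{k'}$, update (4) becomes the identity
$$\begin{aligned}e_k={}&\underbrace{A_k^{-1}A_{k'}e_{k'}}_{\text{inherited term}}+\underbrace{A_k^{-1}\zeta}_{\text{noise term}}+\underbrace{A_k^{-1}(B^\top B-H)e_{k-1}+A_k^{-1}\chi}_{\text{sketch terms}}\\&+\underbrace{(\hat C_k-A_k^{-1}B^\top)B(e_{k-1}-e_{k'})+\big(\tfrac1hU_kU_k^\top-A_k^{-1}\big)G_k}_{\text{ensemble terms}}.\end{aligned}\tag{6}$$

**Error accumulation.** We measure second moments relative to $A_k^{-1}$. On this scale the inherited term does not grow, and the noise term is of constant size. All other dependence on earlier errors carries a factor $O(\iota^{-3/2})$. The chain of parents has length at most $\iota$, so the total error is $O(\iota)$.

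**Heavy tails.** Given the design, $x^\top e_k$ is linear in the noise. The second-moment calculation bounds the Euclidean norm of its coefficients. The choice $\sigma_t^2\ge\nu_t^p$ converts this into a bound on its $p$-th moment.

## 5. Discussion

### 5.1 The Term $d^\omega$

The filter solves consistent linear systems with rows of norm at most one and a solution of norm at most $S$. Take $\nu_t=0$ and let $T$ be a large polynomial in $d$. Visit the rows in turn, and feed each row $x$ for as long as $w(x)^2>\gamma/T$. Every feed closes a batch, so there are $\tilde O(d)$ feeds. On the event of Lemma 3, each equation ends with expected residual at most $T^{-1/2}$.

An estimator with these guarantees and an exponent below $\omega$ would therefore solve dense linear systems faster than is currently known. This argument concerns estimators. We do not prove a time lower bound for arbitrary bandit policies.

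### 5.2 Scope

Our time bounds are amortized, assume exact arithmetic, and require explicitly listed arms. The logarithmic factors are large, and we report no experiments. For $\epsilon<1$ and constant $\nu_t$, Theorem 1 matches the finite-arm rate of Xue et al. (2020) and Tajdini et al. (2025), but we do not prove that its dependence on $d$ is optimal.

## 6. Conclusion

A linear bandit with oblivious arm sets can be solved in one pass at the cost of one regression, even under heavy tails. The saving comes from updating Gaussian samples in place of a matrix inverse. Against adaptive arm sets we obtain input-sparsity time with an additive $d^3$. Whether this term can also be lowered to $d^\omega$ is open.

## References

- Abbasi-Yadkori, Pál, Szepesvári (2011). Improved algorithms for linear stochastic bandits. NeurIPS.
- Auer (2002). Using confidence bounds for exploitation-exploration trade-offs. JMLR.
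- Bentley, Saxe (1980). Decomposable searching problems I. J. Algorithms.
- Braverman, Hassidim, Matias, Schain, Silwal, Zhou (2021). Adversarial robustness of streaming algorithms through importance sampling. NeurIPS.
- Bubeck, Cesa-Bianchi, Lugosi (2013). Bandits with heavy tail. IEEE Trans. Inf. Theory.
- Bunch, Hopcroft (1974). Triangular factorization and inversion by fast matrix multiplication. Math. Comp.
- Calandriello, Carratino, Lazaric, Valko, Rosasco (2020). Near-linear time Gaussian process optimization with adaptive batching and resparsification. ICML.
- Cherapanamjeri, Nelson (2020). On adaptive distance estimation. NeurIPS.
- Chu, Li, Reyzin, Schapire (2011). Contextual bandits with linear payoff functions. AISTATS.
- Clarkson, Woodruff (2013). Low rank approximation and regression in input sparsity time. STOC.
- Cohen, Musco, Pachocki (2016). Online row sampling. APPROX.
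- Ding, Hsieh, Sharpnack (2021). An efficient algorithm for generalized linear bandit: online stochastic gradient descent and Thompson sampling. AISTATS.
- Evensen (1994). Sequential data assimilation with a nonlinear quasi-geostrophic model using Monte Carlo methods to forecast error statistics. J. Geophys. Res.
- Goranci, Kyng, Probst Gutenberg, Zhao, Zöcklein (2026). An online sparsification algorithm from the book. Preprint.
- Huang, Zhong, Wang, Yang (2023). Tackling heavy-tailed rewards in reinforcement learning with function approximation. NeurIPS.
- Jiang, Peng, Weinstein (2023). The complexity of dynamic least-squares regression. FOCS.
- Jin (2026). Nearly minimax-optimal regret for linear contextual bandits with arbitrary adaptive action sets. arXiv:2609.15170.
- Kuzborskij, Cella, Cesa-Bianchi (2019). Efficient linear bandits through matrix sketching. AISTATS.
- Li, Sun (2024). Variance-aware decision making with linear function approximation under heavy-tailed rewards. TMLR.
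- Medina, Yang (2016). No-regret algorithms for heavy-tailed linear bandits. ICML.
- Muirhead (1982). *Aspects of Multivariate Statistical Theory*. Wiley.
- Nelson, Nguyen (2013). OSNAP: faster numerical linear algebra algorithms via sparser subspace embeddings. FOCS.
- Shao, Yu, King, Lyu (2018). Almost optimal algorithms for linear stochastic bandits with heavy-tailed payoffs. NeurIPS.
- Tajdini, Scarlett, Jamieson (2025). Improved regret bounds for linear bandits with heavy-tailed rewards. arXiv:2506.04775.
- Tani, Futami (2026). Robust and computationally efficient linear contextual bandits under adversarial corruption and heavy-tailed noise. arXiv:2603.15596.
- Tropp (2012). User-friendly tail bounds for sums of random matrices. Found. Comput. Math.
- von Bahr, Esseen (1965). Inequalities for the $r$th absolute moment of a sum of random variables, $1\le r\le2$. Ann. Math. Statist.
- Wang, Zhang, Zhao, Zhou (2025). Heavy-tailed linear bandits: Huber regression with one-pass update. ICML.
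- Xue, Wang, Wang, Zhang (2020). Nearly optimal regret for stochastic linear bandits with heavy-tailed payoffs. IJCAI.
- Zhao, Jin, Wang, Tan, Xu, Gu (2026). Breaking the total variance barrier: sharp sample complexity for linear heteroscedastic bandits with fixed action set. arXiv:2607.23679.

## A. Properties of the Conditioning Step

Throughout the appendices, $\iota$ exceeds any required absolute constant, by the choice of $c_0$. Facts 1–6 are stated in Appendix D.

### A.1 Proof of Lemma 1

Corresponding columns of $Z$ and $Y$ are jointly Gaussian. By Gaussian conditioning, $R=Z-CY$ is independent of $Y$ and has independent $\mathcal N(0,A'^{-1})$ columns. Put $Y^+=Y^\top(YY^\top)^{-1}$. Then
$$Z'=RQ,\qquad\hat C-C=RY^+,\qquad Q^\top Y^+=0 .$$
Given $Y$, the matrix $RQ$ has independent $\mathcal N(0,A'^{-1})$ columns and is independent of $RY^+$. Its conditional law does not depend on $Y$. It is therefore independent of the pair $(Y,RY^+)$, and hence of $\hat C$.

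Given $Y$, the vector $RY^+v$ is centered with covariance $\big(v^\top(YY^\top)^{-1}v\big)A'^{-1}$. The columns of $Y$ have covariance $I+BA^{-1}B^\top$, so Fact 1 gives (3). ∎

### A.2 Proof of Lemma 2

A query or feed touches only the nonzero coordinates of $x$, in $\tilde O(1)$ stored vectors.

Consider a closure with step $h$. To compute $Q$, write $Y=[Y_1\ Y_2]$ with $Y_1$ square. The matrix $Y_1$ is almost surely invertible. Put
$$N=\begin{pmatrix}-Y_1^{-1}Y_2\\ I\end{pmatrix},\qquad Q=NL^{-\top},$$
where $LL^\top=N^\top N$ is the Cholesky factorization. By Fact 6, computing $Q$ and $(YY^\top)^{-1}$ costs $\tilde O(h^\omega)$.

Every other product has one dimension at most $d$ and two dimensions $\tilde O(h)$, provided (4) and $G_k$ are evaluated from right to left. Since $h\le n=\tilde O(d)$, the closure costs $\tilde O(dh^{\omega-1})$. At most $n/h$ closures have step $h$. Summing over powers of two gives
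$$\sum_h\tilde O(ndh^{\omega-2})=\tilde O(d^\omega).$$
All blocks and batch vectors together contain $\tilde O(nd)$ numbers. This bounds both the storage and the initialization time. ∎

## B. Estimation Error Analysis

### B.1 Useful Lemmas

**Lemma 4 (Independent seeds).** The joint law of the interaction and of all $a_k,b_{k,j},W_k,U_k,\hat C_k,\hat\theta_k$ is unchanged if each filter instead draws the following from fresh independent seeds when it closes batch $k$:

- the vectors $a_k$ and $b_{k,j}$, from $\mathcal N(0,H_k)$;
- the columns of $W_k$ and $U_k$, from $\mathcal N(0,A_k^{-1})$;
- the matrix $\hat C_k$, from its law in Lemma 1 with $A=A_{k'}$.

We work with this equivalent process. The seeds of $a_k$ and $W_k$ are *design seeds*. The others are *private seeds*.

Formally, a filter is blindly fed if the rounds and arms fed to it are functions of its design seeds and of outside randomness, which are jointly independent of its private seeds and its noise variables. Conditioning on the design means conditioning on these design seeds and this outside randomness.

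**Lemma 5 (Sketching adaptive rows).** Let $H_1,\dots,H_n\succeq0$ be predictable, with $\operatorname{tr}(V_{k-1}^{-1}H_k)\le\gamma'\le1/64$. Suppose $a_k\sim\mathcal N(0,H_k)$ given the past. With probability at least $1-2d(n+1)^2e^{-\iota}$,
$$\pm(A_k-V_k)\preceq2\sqrt{\gamma'}\,(\iota+1)V_k\quad\text{for all }k\le n .$$

**Lemma 6 (Number of batches).** In Algorithm 1 or 3, the following event has probability at most $2e^{-\iota}$: $n$ batches are closed, and each satisfies $\operatorname{tr}(A_{k-1}^{-1}H_k)\ge\gamma/256$.

By (6) and $e_0=-\theta_*$, we can write $e_k=M_kv$, where
$$v=\big(\sqrt\lambda\,\theta_*,\ (\eta_t/\sigma_t)_t\big).$$
The matrix $M_k$ depends only on the design and the private seeds.

**Lemma 7 (Second moment).** Put $\rho=8\iota^{-3/2}$. Fix a design with $\operatorname{tr}(A_{k-1}^{-1}H_k)\le2\gamma$ and $\pm(A_k-V_k)\preceq\rho V_k$ for every closed batch $k$. Then $\mathbb E[M_kM_k^\top]\preceq(4\iota)^2A_k^{-1}$ for every index $k$ reached.

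### B.2 Proof of Lemma 4

The Gaussian multipliers of an open batch influence nothing until it closes. Given its rows and the earlier history, $a_k$ and the $b_{k,j}$ are therefore independent $\mathcal N(0,H_k)$ vectors.

Let the history consist of the variables named in the lemma that have been generated so far. We maintain the following invariant. Given the history, the unused blocks are independent, and each $Z_k$ has independent $\mathcal N(0,A_{k'}^{-1})$ columns.

This holds initially. It persists between closures because no unused block is read. At closure $k$, the matrix $B$ belongs to the history, so Lemma 1 applies conditionally. It shows that $\hat C_k$, $W_k$, $U_k$ and the new blocks are independent with the stated laws. They are also independent of the other unused blocks. This restores the invariant and proves the lemma. ∎

### B.3 Proof of Lemma 5

Fix $\alpha=\pm1/(2\sqrt{\gamma'})$, and define
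$$N_k=\alpha(A_k-V_k)-V_k,\qquad\Phi_k=\operatorname{tr}\exp\big(V_k^{-1/2}N_kV_k^{-1/2}\big).$$
Then $N_k=N_{k-1}+\alpha a_ka_k^\top-(\alpha+1)H_k$.

Condition on the past, which determines $V_k$. Put $\bar a=V_k^{-1/2}a_k$ and $\bar H=\mathbb E\bar a\bar a^\top$, so that $\operatorname{tr}\bar H\le\gamma'$. The inequality $e^z-1-z\le z^2e^{|z|}/2$ gives
$$\mathbb Ee^{\alpha\bar a\bar a^\top}\preceq I+\alpha\bar H+\tfrac{\alpha^2}2\,\mathbb E\big[\bar a\bar a^\top\|\bar a\|^2e^{|\alpha|\|\bar a\|^2}\big].$$
The variable $\|\bar a\|^2$ is a weighted sum of $\chi_1^2$ variables with total weight at most $\gamma'$. By Jensen's inequality,
$$\mathbb E\|\bar a\|^8\le105\gamma'^4,\qquad\mathbb Ee^{4|\alpha|\|\bar a\|^2}\le(1-8|\alpha|\gamma')^{-1/2}\le\sqrt2 .$$
Hölder's inequality with exponents $(2,4,4)$ then gives, for every $u$,
$$\mathbb E\big[(u^\top\bar a)^2\|\bar a\|^2e^{|\alpha|\|\bar a\|^2}\big]\le\sqrt3\cdot105^{1/4}\cdot2^{1/8}\,\gamma'\,u^\top\bar Hu\le8\gamma'\,u^\top\bar Hu .$$
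Since $4\alpha^2\gamma'=1$, we obtain $\log\mathbb Ee^{\alpha\bar a\bar a^\top}\preceq(\alpha+1)\bar H$. Fact 2 and monotonicity of the trace exponential yield
$$\mathbb E[\Phi_k\mid\text{past}]\le\operatorname{tr}\exp\big(V_k^{-1/2}N_{k-1}V_k^{-1/2}\big).$$

Apply the Courant–Fischer formula to the quotient $u^\top N_{k-1}u/u^\top Vu$. Because $V_k\succeq V_{k-1}$, each positive eigenvalue for $V=V_k$ is at most the corresponding eigenvalue for $V=V_{k-1}$. Each nonpositive eigenvalue contributes at most one to the trace. The right side is thus at most $\Phi_{k-1}+d$, and so $\mathbb E\Phi_k\le(k+1)d$.

Finally, $\Phi_k\le e^\iota$ implies $\alpha(A_k-V_k)\preceq(\iota+1)V_k$. Markov's inequality and a union bound over $k$ and both signs finish the proof. ∎

### B.4 Proof of Lemma 6

Given the past and $H_k$, the variable $D_k=a_k^\top A_{k-1}^{-1}a_k$ has mean $\operatorname{tr}(A_{k-1}^{-1}H_k)$. Its second moment is at most three times its squared mean.

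Call $k\le n$ a success if batch $k$ is never closed, or this mean is below $\gamma/256$, or $D_k\ge\gamma/512$. By the Paley–Zygmund inequality, each index succeeds with conditional probability at least $1/12$. By Azuma's inequality, at least $n/24$ indices succeed, except with probability $e^{-n/288}\le e^{-\iota}$. On the event in the lemma, this gives
$$\log\det(A_n/\lambda)=\sum_k\log(1+D_k)\ge\frac n{24}\cdot\frac\gamma{1024}>2d\iota .$$

On the other hand, $\sigma_t^2\ge1/T$ implies $\mathbb E\sum_k\|a_k\|^2\le T^2$. Except with probability $e^{-\iota}$, Markov's inequality gives
$$\log\det(A_n/\lambda)\le d\log(1+4S^2T^2e^\iota)\le2d\iota .$$
The two bounds are incompatible. ∎

### B.5 Proof of Lemma 7

Replace $v$ by a standard Gaussian vector independent of the private seeds. Then $\mathbb E[e_ke_k^\top]=\mathbb E[M_kM_k^\top]$ and $\mathbb E[\zeta\zeta^\top]=H$. For a random vector $z$, define the seminorm
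$$[z]_k=\sup_{x\ne0}\frac{\big(\mathbb E(x^\top z)^2\big)^{1/2}}{\|x\|_{A_k^{-1}}}.$$
Thus $[z]_k\le c$ means $\mathbb E[zz^\top]\preceq c^2A_k^{-1}$, and $[e_0]_0=1$.

We prove by induction that $[e_k]_k\le[e_{k'}]_{k'}+3$. The chain of parents of $k\le T$ has length at most $\iota$, so this implies $[e_k]_k\le\kappa:=4\iota$.

Assume $[e_i]_i\le\kappa$ for all $i<k$. The hypotheses give $H_k\preceq2\gamma A_{k-1}$, and therefore
$$A_k\preceq2A_{k-1},\qquad H\preceq2A_k,\qquad\pm(B^\top B-H)\preceq4\rho A_k,\qquad\operatorname{tr}(A_k^{-1}H)\le2\gamma h .$$
In particular $[e_{k-1}]_k\le\sqrt2\kappa$. Since the matrices $A_i$ increase, we also have
$$\mathbb E\big[(e_{k-1}-e_i)(e_{k-1}-e_i)^\top\big]\preceq4\kappa^2A_i^{-1}\qquad(i\le k-1).\tag{7}$$

Each $b_{i,j}$ is used in at most one closure, because the intervals $(k',k]$ of length $2^j$ are disjoint. Hence $\hat C_k$, $U_k$ and the vectors $b_{i,j}$ used at closure $k$ are independent of one another, of $v$, and of $e_0,\dots,e_{k-1}$. We now bound the terms of (6).

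**Inherited and noise terms.** From $A_{k'}\preceq A_k$ and $H\preceq2A_k$,
$$[A_k^{-1}A_{k'}e_{k'}]_k\le[e_{k'}]_{k'},\qquad[A_k^{-1}\zeta]_k\le\sqrt2 .$$

**Sketch terms.** The first has seminorm at most $4\rho[e_{k-1}]_k\le6\rho\kappa$. The summands of $\chi$ are independent and centered given the earlier errors. By Fact 3 and (7),
$$\mathbb E[\chi\chi^\top]\preceq\sum_i8\kappa^2\operatorname{tr}(A_{i-1}^{-1}H_i)\,H_i\preceq16\kappa^2\gamma H\preceq H .$$
The middle bound gives $[A_k^{-1}\chi]_k\le6\kappa\sqrt\gamma$.

**Ensemble terms.** Put $P=BA_{k'}^{-1}B^\top$, an $h\times h$ matrix. By (3) and (7), the first ensemble term has squared seminorm at most
$$\frac{4\kappa^2\operatorname{tr}\big(P(I+P)^{-1}\big)}{m_j-h-1}\le\frac{4\kappa^2h}{mh}=\frac{4\kappa^2}m .$$
For the second, $HA_k^{-1}H\preceq2H$ gives
$$\mathbb E[G_kG_k^\top]\preceq3(H+4\kappa^2H+H)\preceq18\kappa^2H .$$
By Fact 3, its squared seminorm is at most $\frac2h\,\mathbb E\|G_k\|^2_{A_k^{-1}}\le72\kappa^2\gamma$.

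Adding the six bounds,
$$[e_k]_k\le[e_{k'}]_{k'}+\sqrt2+\kappa\big(6\rho+15\sqrt\gamma+2m^{-1/2}\big).$$
The last term is $O(\iota^{-1/2})$ and hence at most one. This completes the induction. ∎

### B.6 Proof of Lemma 3

**Widths.** Given $A_k$, the variable $w_k(x)^2$ has the law of $2\|x\|^2_{A_k^{-1}}\chi^2_m/m$. Also $\Pr(\chi^2_m\notin[m/2,2m])\le2e^{-m/16}$. The arms are fixed in advance, so all width bounds hold except with probability $2nTKe^{-m/16}$. On that event, every closed batch satisfies
$$\gamma/4\le\operatorname{tr}(A_{k-1}^{-1}H_k)\le2\gamma .\tag{8}$$
By Lemma 6, the filter then freezes with probability at most $2e^{-\iota}$.

**Spectral approximation.** Let $k^*$ be the first closed batch with $\operatorname{tr}(V_{k-1}^{-1}H_k)>4\gamma$. Replace $H_k$ and $a_k$ by zero for $k\ge k^*$ and for batches that are never closed. Lemma 5 with $\gamma'=4\gamma$ gives $\pm(A_k-V_k)\preceq\rho V_k$ for all closed batches $k<k^*$.

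If $k^*$ existed, we would have $V_{k^*-1}^{-1}\preceq2A_{k^*-1}^{-1}$, and (8) would contradict its definition. So the hypotheses of Lemma 7 hold. The failure probabilities sum to at most $e^{-\iota/2}$, and all these events are determined by the design.

**Error bound.** Fix such a design and put $\alpha=M_k^\top x$. This vector is independent of the noise, and $\mathbb E\|\alpha\|_2\le4\iota\|x\|_{A_k^{-1}}$ by Lemma 7.

In $x^\top e_k=\alpha^\top v$, the coordinates $\sqrt\lambda\theta_*$ contribute at most $\|\alpha\|_2$. For the rest, condition on $\alpha$. Fact 4, the bound $\sigma_t^2\ge\nu_t^p$, and Hölder's inequality give
$$\mathbb E\Big|\sum_t\alpha_t\frac{\eta_t}{\sigma_t}\Big|^p\le2\sum_t|\alpha_t|^p(\nu_t^p)^{1-p/2}\le2\|\alpha\|_2^p\,\Gamma_k^{1-p/2}.$$
Hence $\mathbb E|x^\top e_k|\le3\Gamma_k^{1/p-1/2}\,\mathbb E\|\alpha\|_2$, which proves the claim. ∎

## C. Regret Analysis

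### C.1 Proof of Theorem 1

There are at most $\iota^2$ filters, and each is queried at most once per arm per round. Lemma 2 gives the time and storage bounds.

**Independence.** The filter that receives round $t$ is chosen before $\eta_t$ is seen. We may therefore give each filter its own independent copy of the table $(\eta_t(x))_{t,x}$ without changing the law of the run.

The rounds and arms fed at level $s$ are determined by the seeds and noise tables of lower levels, together with the design seeds at level $s$. This uses two facts: the arm sets are oblivious, and each radius depends only on rounds fed to its own filter.

Let $\mathcal D_s$ be the $\sigma$-field generated by these variables. Every level-$s$ filter is blindly fed. Given $\mathcal D_s$, the estimates of different level-$s$ filters are independent.

**Confidence intervals.** Condition on $\mathcal D_s$, and suppose every level-$s$ design satisfies Lemma 3. Fix $t$ and $x\in\mathcal X_t$. The batch index of each filter at time $t$ is $\mathcal D_s$-measurable.

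By Markov's inequality, each prediction errs by more than its $\beta w(x)$ with probability at most $1/4$. By Hoeffding's inequality, at least half of them do so with probability at most $e^{-\iota/8}$. A union bound over filters, rounds, arms and levels gives total failure probability at most
$$\iota^2e^{-\iota/2}+TK\iota e^{-\iota/8}\le\delta .$$

Outside this event, whenever step 2 is executed at level $s$, every remaining arm has $|\hat\mu(x)-x^\top\theta_*|\le2^{-s}$. The best arm survives, and all survivors have gap at most $4\cdot2^{-s}$. Consequently:

- A round fed to no filter has regret at most $4/T$.
- A round fed at level $s$ has regret at most $\min\{2,\ 8\cdot2^{-s}\}\le\min\{2,\ 8\beta w(X_t)\}$.

**Summation.** Fix a filter and let $\Gamma=1+\|\nu\|_p^p$. By (5), at most $2n$ of its rounds have $\ell_t=\gamma$. In its other rounds, $\sigma_t^2\le\nu_t^p+1/T$. Over those rounds, Cauchy–Schwarz gives
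$$\sum_tw(X_t)=\sum_t\sigma_t\sqrt{\ell_t}\le\sqrt{2\gamma n\Gamma}.$$
This filter therefore accounts for regret at most
$$4n+384\,\iota\sqrt{2\gamma n}\ \Gamma^{1/p}=\tilde O\big(d+\sqrt d\,\|\nu\|_p\big).$$
Summing over the filters proves the theorem. ∎

### C.2 Proof of Theorem 2

**Running time.** At a closure, let $v=F^\top a_k$ and replace $F$ by $F(I+vv^\top)^{-1/2}$. This changes both $F$ and $F\Xi$ by rank-one matrices, so a closure costs $\tilde O(d^2)$. There are at most $n$ closures. Each sampled column costs $O(1+\|x\|_0)$ per query.

**Widths.** A standard Gaussian has absolute value in $[1/8,2]$ with probability above $0.85$. Over unit vectors $u$, the sets $\{z:|u^\top z|\in[1/8,2]\}$ have VC dimension $O(d)$. By Fact 5, each of them contains at least three quarters of the columns of $\Xi$, except with probability $e^{-\iota}$.

This event is uniform in $u$, so it covers adaptively chosen $F^\top x$. Hoeffding's inequality for the freshly sampled columns gives
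$$\|x\|_{A_{k-1}^{-1}}\le w(x)\le16\|x\|_{A_{k-1}^{-1}}\tag{9}$$
for all queries, except with further probability $Te^{-\iota}$. Under (9), closed batches have $\gamma/256\le\operatorname{tr}(A_{k-1}^{-1}H_k)\le2\gamma$. Lemma 6 then rules out freezing, except with probability $2e^{-\iota}$. The bound (5) holds as before.

**Clipped noise.** During batch $k$, write $e=e_{k-1}$ and $A=A_{k-1}$. Define
$$z_t=\frac{\ell_t\eta_t}{w_t},\qquad y_t=\frac{\ell_tX_t^\top e}{w_t},\qquad u_t=\mathrm{clip}_{[y_t-2\gamma,\,y_t+2\gamma]}(z_t).$$
Let $\zeta$ be the running sum of $X_tu_t/w_t$ within the batch. At closure, $g_k=-H_ke+\zeta$.

Stop the process as soon as (9) fails, $\|e\|_A>1$, or $\|\zeta\|_{A^{-1}}>1$. Before stopping, $|y_t|\le\gamma$, so the clipping interval contains $[-\gamma,\gamma]$.

Let $\mu_t=(\ell_t\nu_t/w_t)^p$, which bounds the conditional $p$-th moment of $z_t$. The definition of $\ell_t$ gives $\mu_t\le\ell_t/\Lambda^p$. Hence $\sum_t\mu_t\le2\gamma^2$ by (5). With expectations conditional on the past,
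$$|u_t|\le3\gamma,\qquad|\mathbb Eu_t|\le\mu_t\gamma^{1-p}\le\mu_t/\gamma,\qquad\mathbb Eu_t^2\le\mu_t .$$

**Potential.** Define
$$\Psi=\|e\|_A^2+2\zeta^\top e+2\|\zeta\|_{A^{-1}}^2=\|e+A^{-1}\zeta\|_A^2+\|\zeta\|_{A^{-1}}^2 .$$
Initially $\Psi\le1/4$. A round increases $\Psi$ by at most
$$\Delta_t=c_tu_t+2u_t^2,\qquad c_t=2X_t^\top(e+2A^{-1}\zeta)/w_t ,$$
where $\zeta$ is the sum before that round. The coefficient $c_t$ is predictable and $|c_t|\le6$. Thus $|\Delta_t|\le21\gamma$, $\mathbb E\Delta_t\le8\mu_t/\gamma$ and $\mathbb E\Delta_t^2\le49\mu_t$.

Since $e^z\le1+z+z^2$ for $|z|\le1$, we get $\mathbb E\exp(\Delta_t/(21\gamma))\le\exp(\mu_t/\gamma^2)$. By Ville's inequality, all partial sums of $\Delta_t$ are at most $21\gamma(\iota+2)$, except with probability $e^{-\iota}$.

At a closure, put $f_k=e^\top H_ke\le2\gamma$. Then
$$\|e_k\|^2_{A_k}=\|e\|^2_A+(a_k^\top e)^2+2g_k^\top e+\|g_k\|^2_{A_k^{-1}},\qquad\|g_k\|^2_{A_k^{-1}}\le4\gamma f_k+2\|\zeta\|^2_{A^{-1}} .$$
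So the closure increases $\Psi$ by at most $\Delta'_k=(a_k^\top e)^2-\frac32f_k$.

Given the batch, $a_k^\top e\sim\mathcal N(0,f_k)$, because its multipliers have not influenced any action. The $\chi^2_1$ moment generating function gives $\mathbb E\exp(\Delta_k'/(12\gamma))\le1$. By Ville's inequality, all partial sums of $\Delta_k'$ are at most $12\gamma\iota$, except with probability $e^{-\iota}$.

It follows that, up to and including the stopping step,
$$\Psi\le\tfrac14+21\gamma(\iota+2)+12\gamma\iota<1 .$$
We always have $\Psi\ge\|\zeta\|^2_{A^{-1}}$, and $\Psi=\|e\|_A^2$ at the start of a batch. So neither norm condition ever stops the process. The total failure probability is at most $(T+5)e^{-\iota}\le\delta$.

**Summation.** We have shown that $|x^\top e|\le w(x)$ for every queried arm. Round $t$ therefore has regret at most $2\min\{1,w_t\}$. Split the rounds according to which term attains the minimum in $\ell_t$.

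- At most $2n$ rounds have $\ell_t=\gamma$.
- Over rounds with $\ell_t=Tw_t^2$, Cauchy–Schwarz gives $\sum_tw_t\le\sqrt{2\gamma n}$.
- In the remaining rounds, $w_t=\Lambda\nu_t\ell_t^{1/q}$. Hölder's inequality gives $\sum_tw_t\le\Lambda(2\gamma n)^{1/q}\|\nu\|_p=\tilde O(d)\,\|\nu\|_p$.

Adding the three contributions proves the theorem. ∎

## D. Technical Lemmas

**Fact 1 (Muirhead, 1982, Section 3.2).** If $Y\in\mathbb R^{h\times M}$ has independent $\mathcal N(0,\Sigma)$ columns, $\Sigma\succ0$ and $M\ge h+2$, then $\mathbb E(YY^\top)^{-1}=\Sigma^{-1}/(M-h-1)$.

**Fact 2 (Tropp, 2012, Corollary 3.3).** For a fixed symmetric matrix $F$ and a random symmetric matrix $X$ with $\mathbb Ee^X$ finite, $\mathbb E\operatorname{tr}\exp(F+X)\le\operatorname{tr}\exp(F+\log\mathbb Ee^X)$.

**Fact 3 (Gaussian fourth moments).** If $a\sim\mathcal N(0,H)$ and $v$ is fixed, then $(aa^\top-H)v$ is centered with covariance $(v^\top Hv)H+Hvv^\top H\preceq2(v^\top Hv)H$.

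**Fact 4 (von Bahr & Esseen, 1965).** For independent centered real variables $Y_i$ and $p\in[1,2]$, we have $\mathbb E|\sum_iY_i|^p\le2\sum_i\mathbb E|Y_i|^p$.

**Fact 5 (Vapnik–Chervonenkis theorem).** There is an absolute constant $c$ with the following property. For a class of VC dimension $D$, any sample of at least $c(D+\iota)$ independent draws estimates the probabilities of all its sets to within $0.1$, with probability at least $1-e^{-\iota}$.

**Fact 6 (Bunch & Hopcroft, 1974).** Inversion and triangular factorization of a nonsingular $N\times N$ matrix take $O(N^\omega)$ arithmetic operations. This includes the Cholesky factorization of a positive definite matrix.
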